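\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\real}{\operatorname{Re}}

\begin{document}

\title{A Short Proof of the Asymptotic Switching Bound in Time-Optimal Control of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the switching function of a controllable single-input linear system with an arbitrary spectrum. Up to a positive factor, it is a dominant trigonometric sum~$Q$ plus a decaying remainder. Dalin, Ovseevich, and Margaliot proved that if $|Q|+|\dot Q|$ is bounded away from zero, and the complex sum associated with~$Q$ never vanishes and has mean motion~$\Omega$, then the zero counts of the switching function and of~$Q$ differ by a bounded amount, and the lower switching density is at least~$|\Omega|/\pi$. We give a short proof of their theorem, under the same assumptions, that uses only Rolle's theorem and the intermediate value theorem. It also shows that on every sufficiently late time interval the two counts differ by at most two, and an example shows that this constant is sharp.
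\end{abstract}

\section{Introduction}

A time-optimal control of a linear system jumps between its extreme values. The number of jumps determines how many parameters are needed to describe the control, and how often an actuator must reverse. It is therefore useful to know how this number grows with the time horizon.

Consider the system
\begin{equation}\label{eq:sys}
\dot x=Ax+bu,\qquad |u(t)|\le 1,
\end{equation}
where $A\in\R^{n\times n}$ and $b\in\R^n$ form a controllable pair. By the maximum principle, a time-optimal control is the sign of a \emph{switching function}
\begin{equation}\label{eq:m}
m(t)=p^\top e^{-At}b,\qquad p\in\R^n\setminus\{0\}
\end{equation}
(see, e.g., \cite{AF}). The zeros of~$m$ are called switching points, and $N(T,s)$ denotes their number on~$[s,T]$.

A real spectrum allows at most $n-1$ switching points, whatever the horizon~\cite[Thm.~6-8]{AF}. For a purely imaginary spectrum, Ref.~\cite{DOM1} used the mean motion problem to obtain, in the generic case, a lower bound that is linear in~$T$ (see also~\cite{DO}). Dalin, Ovseevich, and Margaliot~\cite[Thm.~1]{DOM2} then treated arbitrary spectra and Jordan structures. They compare~$m$ with its dominant trigonometric part~$Q$, assuming that $|Q|+|\dot Q|$ is bounded away from zero and that the associated complex sum is nonvanishing and has a mean motion. The comparison is the main step in their proof. It fixes a threshold, splits time according to whether $|Q|$ is above or below it, proves monotonicity on each component of the second set, and matches the zeros in three cases.

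Here, we prove the same theorem with no splitting of time, no monotonicity argument, and no cases. The observation is that, for large~$t$, the function~$Q$ and the normalized switching function \emph{have the same sign at every critical point of either one}. By Rolle's theorem, $k$ simple zeros of one function give $k-1$ critical points with alternating signs, and these force $k-2$ zeros of the other. As the observation is symmetric, this one argument gives both the upper and the lower bound.

The reduction to~$Q$ is taken from~\cite{DOM2}, and the passage from mean motion to zeros from~\cite{DOM1}. Both are short and are proved again below. Counting zeros by Rolle's theorem and sign alternation is classical (see the survey~\cite{NY}), and for a sum of two harmonics \cite[Prop.~1]{DOM1} already locates zeros between the extrema of the larger one. The stability of zeros under a lower bound on $|f|+|\dot f|$ is also familiar from the theory of random trigonometric polynomials. For example, \cite[Prop.~4.1]{AP} is a continuity statement on a fixed interval, and \cite[Lemma~6.1]{NZ} is a threshold argument akin to the one in~\cite{DOM2}. Our contribution is the symmetric argument that replaces the comparison step of~\cite{DOM2}.

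The next section recalls the notion of mean motion. Section~\ref{sec:main} contains the proof, Section~\ref{sec:app} revisits an aircraft model, and Section~\ref{sec:disc} concludes.

All zeros are counted without multiplicity. A \emph{critical point} of a real $C^1$ function~$f$ is a zero of~$\dot f$. A zero of~$f$ is \emph{simple} if it is not a critical point. Such a zero is isolated, and $f$ changes sign there if it is an interior point of the domain.

\section{Preliminaries}

Let $z(t)=\sum_\nu H_\nu e^{\ii(\omega_\nu t+\phi_\nu)}$ be a finite sum with real parameters. If $z(t)\neq0$ for all $t\ge0$, then $z=|z|e^{\ii\Phi}$ for a continuous real function~$\Phi$. The \emph{mean motion} of~$z$ is
\[
\Omega:=\lim_{t\to\infty}\frac{\Phi(t)}{t},
\]
provided that the limit exists. For non-resonant frequencies, Weyl~\cite{Weyl} expressed~$\Omega$ as a weighted average of the~$\omega_\nu$, and the weights can be evaluated by the Bohl--Weyl--Wintner formula (see~\cite{DOM1}). We need only the definition, since the existence of~$\Omega$ is a hypothesis of the theorem in~\cite{DOM2}.

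\section{Main Results}\label{sec:main}

We first compare the zeros of two arbitrary $C^1$ functions, and then specialize to switching functions.

\subsection{Comparing the zeros of two functions}

\begin{proposition}\label{prop}
Let $f$ and $g$ be real $C^1$ functions on a compact interval, and suppose that
\begin{equation}\label{eq:close}
|f-g|+|\dot f-\dot g|<|f|+|\dot f|
\end{equation}
at every point. Then each function has finitely many zeros, all of them simple, and the two numbers of zeros differ by at most two.
\end{proposition}

Condition~\eqref{eq:close} is modeled on the hypothesis of Rouch\'e's theorem, but the proof needs no winding numbers.

\begin{IEEEproof}
If $\dot f(c)=0$ or $\dot g(c)=0$, then $|\dot f(c)|\le|\dot f(c)-\dot g(c)|$, so~\eqref{eq:close} gives $|f(c)-g(c)|<|f(c)|$. Thus,
\begin{equation}\label{eq:key}
f(c)g(c)>0\quad\text{at every critical point $c$ of $f$ or of $g$.}
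\end{equation}
In particular, the zeros of both functions are simple, and hence finite in number by compactness.

Let $t_1<\dots<t_k$ be the zeros of~$f$. Rolle's theorem gives a critical point $c_j$ of~$f$ in each interval $(t_j,t_{j+1})$. Since the zeros are simple, the values $f(c_1),\dots,f(c_{k-1})$ alternate in sign. By~\eqref{eq:key}, so do $g(c_1),\dots,g(c_{k-1})$, and therefore $g$ has at least $k-2$ zeros. Since~\eqref{eq:key} is symmetric, the same argument applies with $f$ and $g$ interchanged.
\end{IEEEproof}

\subsection{Switching density for an arbitrary spectrum}

We use the notation of~\cite{DOM2}. Controllability implies that $m\not\equiv0$, and the Jordan form of~$-A$ represents~\eqref{eq:m} as a finite sum
\begin{equation}\label{eq:sum}
m(t)=\sum_\nu H_\nu\, t^{d_\nu}e^{\alpha_\nu t}\cos(\omega_\nu t+\phi_\nu),
\end{equation}
with $H_\nu>0$, $\omega_\nu\ge0$, real $\alpha_\nu,\phi_\nu$, and integers $d_\nu\ge0$. Set
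\[
\alpha_*:=\max_\nu\alpha_\nu,\qquad
d_*:=\max\{d_\nu:\alpha_\nu=\alpha_*\},\qquad
\mathcal D:=\{\nu:\alpha_\nu=\alpha_*,\ d_\nu=d_*\},
\]
and
\[
z(t):=\sum_{\nu\in\mathcal D}H_\nu e^{\ii(\omega_\nu t+\phi_\nu)},\qquad Q(t):=\real z(t).
\]
Let $N_Q(T,s)$ be the number of zeros of~$Q$ on~$[s,T]$.

\begin{theorem}\label{thm}
For $t>0$, we have
\begin{equation}\label{eq:dec}
m(t)=e^{\alpha_*t}t^{d_*}\bigl(Q(t)+P(t)\bigr),
\quad\text{with } P(t)\to0 \text{ and } \dot P(t)\to0 \text{ as } t\to\infty.
\end{equation}
Consider the following conditions:
\begin{enumerate}[(a)]
\item there is a $\gamma>0$ such that $|Q(t)|+|\dot Q(t)|\ge\gamma$ for all $t\ge0$;
\item $z(t)\ne0$ for all $t\ge0$, and $z$ has a mean motion~$\Omega$.
\end{enumerate}
Assume~(a), and use~\eqref{eq:dec} to fix $t_*>0$ such that $|P|+|\dot P|<\gamma$ on $[t_*,\infty)$. Then all the zeros of~$m$ in $[t_*,\infty)$ are simple, and
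\begin{equation}\label{eq:count}
|N(T,s)-N_Q(T,s)|\le2\quad\text{for all } T>s\ge t_*.
\end{equation}
If~(b) also holds, then
\begin{equation}\label{eq:lower}
N(T,t_*)\ge\frac{|\Omega|}{\pi}(T-t_*)+o(T-t_*)\quad\text{as } T\to\infty,
\end{equation}
and consequently
\begin{equation}\label{eq:liminf}
\liminf_{T\to\infty}\frac{N(T,t_*)}{T}\ge\frac{|\Omega|}{\pi}.
\end{equation}
\end{theorem}

Taking $s=t_*$ in~\eqref{eq:count} gives $N(T,t_*)=N_Q(T,t_*)+O(1)$, so this statement contains all of~\cite[Thm.~1]{DOM2}. The additional requirement there that $Q\not\equiv0$ follows from~(a).

\begin{IEEEproof}
Dividing~\eqref{eq:sum} by $e^{\alpha_*t}t^{d_*}$ gives $Q+P$, where $P$ is the real part of a finite sum of terms
\[
w(t)=H_\nu e^{\ii\phi_\nu}\,t^{\ell}e^{\lambda t},\qquad
\ell=d_\nu-d_*,\quad \lambda=\alpha_\nu-\alpha_*+\ii\omega_\nu,\quad \nu\notin\mathcal D.
\]
Each term has $\real\lambda<0$, or $\real\lambda=0$ and $\ell<0$. Hence $w\to0$ and $\dot w=(\lambda+\ell/t)w\to0$, which proves~\eqref{eq:dec}.

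On $[t_*,\infty)$, we have $|P|+|\dot P|<\gamma\le|Q|+|\dot Q|$, so Prop.~\ref{prop} applies to $f=Q$ and $g=Q+P$ on every interval $[s,T]\subset[t_*,\infty)$. Since $m$ is $g$ times a smooth positive function, the zeros of~$m$ there are simple and~\eqref{eq:count} holds.

Under~(b), we have $Q=|z|\cos\Phi$ with $\Phi$ continuous. On $[t_*,T]$, the function~$\Phi$ takes every value between $\Phi(t_*)$ and $\Phi(T)$, and at least $|\Phi(T)-\Phi(t_*)|/\pi-1$ of these values are zeros of the cosine. Therefore
\[
N(T,t_*)\ge N_Q(T,t_*)-2\ge\frac{|\Phi(T)-\Phi(t_*)|}{\pi}-3 .
\]
Substituting $\Phi(T)=\Omega T+o(T)$ gives~\eqref{eq:lower} and~\eqref{eq:liminf}.
\end{IEEEproof}

\begin{remark}
The constant in~\eqref{eq:count} cannot be reduced, even by increasing~$t_*$. Let
\[
A=\begin{bmatrix}0&1&0\\-1&0&0\\0&0&1\end{bmatrix},\qquad
b=p=\begin{bmatrix}1\\0\\1\end{bmatrix}.
\]
The pair $(A,b)$ is controllable, $m(t)=\cos t+e^{-t}$, and $Q(t)=\cos t$ satisfies~(a) with $\gamma=1$. On each interval $[2\pi j-\pi/2,\,2\pi j+\pi/2]$, $j=1,2,\dots$, the function~$Q$ has two zeros, whereas $m$ is positive.
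\end{remark}

\section{An Application}\label{sec:app}

The linearized aircraft model studied in~\cite[Sec.~IV]{DOM2} has a fourth-order system matrix with eigenvalues $0,0,-\sigma\pm\ii\omega_0$, where $\sigma,\omega_0>0$. Its switching functions have the form
\[
m(t)=c_0+c_1t+He^{\sigma t}\cos(\omega_0t+\phi).
\]
Suppose that $H>0$. Then $Q(t)=H\cos(\omega_0t+\phi)$ and $P(t)=(c_0+c_1t)e^{-\sigma t}$, and~(a) holds with $\gamma=H\min\{1,\omega_0\}$. We may thus take any $t_*>0$ such that
\[
\bigl(|c_1|+(1+\sigma)|c_0+c_1t|\bigr)e^{-\sigma t}<H\min\{1,\omega_0\}
\quad\text{for all } t\ge t_*.
\]
The zeros of~$Q$ are spaced $\pi/\omega_0$ apart, so~\eqref{eq:count} yields
\[
\Bigl|N(T,s)-\frac{\omega_0}{\pi}(T-s)\Bigr|\le3
\quad\text{for all } T>s\ge t_*.
\]
This is the switching rate found in~\cite{DOM2}, with an explicit error bound on every interval after~$t_*$.

\section{Discussion}\label{sec:disc}

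Under the transversality condition~(a), the comparison between a switching function and its dominant part reduces to the sign condition~\eqref{eq:key}. The spectrum of~$A$ enters only through the decay of $P$ and~$\dot P$, and condition~(b) is needed only to bound the number of zeros of~$Q$ from below.

Condition~(a) cannot simply be omitted from~\eqref{eq:count}. For example, $m(t)=1+\cos t+e^{-t}$ has no zeros, although its dominant part $1+\cos t$ has infinitely many. A natural question, which we do not address here, is whether the lower bound~\eqref{eq:liminf} holds under~(b) alone.

\end{document}
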